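# Sharp Bernstein-type Inequalities for Arbitrary Spatial Designs under Near-Epoch Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a weighted sum of a bounded, geometrically near-epoch dependent (NED) random field observed at finitely many points of $\mathbb R^d$. We determine its worst-case moments and upper quantiles, up to constant factors, for every set of locations and every choice of weights. The constants depend only on $d$ and the dependence parameters. The answer is a variational formula built from a capacity of the design, and it needs no assumption on spacing, shape or infill. We then give two applications. The first is a Bernstein-type inequality with the optimal dependence on the effective dimension, which may be fractional. The second characterizes the designs on which Hoeffding's inequality holds. It shows that volume growth does not determine concentration: under exponential dependence, Hoeffding's inequality fails on a segment but holds on a planar Cantor design with the same volume growth.

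## 1 Introduction

Near-epoch dependence is a standard description of dependence in spatial econometrics. It requires each observation to be well approximated by a function of nearby values of a mixing input field. It therefore covers many autoregressive models that are not themselves mixing (Jenish & Prucha, 2012). Exponential inequalities for such fields are needed in the analysis of sieve and kernel estimators, and Xu and Lee (2018) proved one for irregularly spaced data.

Yuan and Spindler (2022) observed that such inequalities should depend on the geometry of the locations. If the locations lie in finitely many slabs with $d_2$ unbounded directions, their bound involves this *effective dimension* in place of the ambient dimension. Infill enters through the smallest distance between two locations. Their bound is uniform over a large family of designs, and they leave open how much can be gained from more specific knowledge of the design.

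We take up that question in its full form: given the locations, what is the best deviation inequality that the dependence condition implies? We answer it for bounded fields with geometric dependence of any order $\gamma>0$. To each design and set of weights we attach a deterministic function $\Delta$, and we prove that the weighted sum $S$ satisfies
$$
\sup_Z\|S\|_p\asymp\Delta(p)\qquad\text{for all }p\ge1. \tag{1}
$$
The supremum is over all fields satisfying the dependence condition. The worst-case $(1-\delta)$-quantile is likewise of order $\Delta(\log(1/\delta))$. For independent signs, the corresponding formula is due to Montgomery-Smith (1990) and Hitczenko (1993). We know of no earlier two-sided result for mixing or NED fields on arbitrary designs.

Formula (1) turns questions about concentration into geometric ones. We use it to find the exact price of the effective dimension, and to show that dimension alone does not give the whole answer.

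Section 2 defines the capacity and the dependence condition. Section 3 states the main theorem, Section 4 gives applications, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Designs and NED Random Fields

Fix $d\ge1$, $\gamma>0$ and $\tau>0$. Distances are taken in the maximum norm. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(d,\gamma,\tau)$, and $\asymp$ denotes equality up to such constants.

### 2.1 Locations and Their Capacity

Let $\Gamma_N=\{s_1,\dots,s_N\}\subset\mathbb R^d$ be arbitrary. Let $a_1,\dots,a_N$ be real weights, not all zero. For $z\in\mathbb Z^d$ put
$$
w_z=\sum_{i:\ s_i\in z+[0,1)^d}|a_i| .
$$
For an unweighted sum, $w_z$ counts the observations in a unit cube and so records the local infill. We identify functions on $\mathbb Z^d$ with measures and write $\langle w,m\rangle=\sum_zw_zm_z$. A lattice cube of side $r$ is a translate of $\{1,\dots,r\}^d$.

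A subset of $\mathbb Z^d$ is *$r$-connected* if any two of its points are joined, within the set, by a chain with steps shorter than $r$.

**Definition 1 (Capacity).** A finitely supported measure $\nu\ge0$ on $\mathbb Z^d$ is *admissible* if
$$
\nu(W)\le r^\gamma\quad\text{for every }r\ge1\text{ and every }r\text{-connected }W\subset\operatorname{supp}\nu .
$$
A *profile* is a finitely supported function $m:\mathbb Z^d\to[0,1]$. Its *capacity* is
$$
I(m)=\sup\{\nu(\mathbb Z^d):\ \nu\le m^2,\ \nu\text{ admissible}\}.
$$
The *deviation function* of the weighted design is
$$
\Delta(u)=\sup\{\langle w,m\rangle:\ I(m)\le u\},\qquad u\ge1 .
$$

The definition can be read as follows. Call $-\log\mathbb P(E)$ the cost of an event $E$. Under independence, shifting the means by $m$ costs about $\sum m_z^2$. Under mixing, the costs of two events at distance $r$ are only guaranteed to add until their sum reaches $r^\gamma$. The capacity is the largest part of $\sum m_z^2$ that respects this restriction at all scales at once.

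**Proposition 1.** *(i) The capacity is monotone and translation invariant. It satisfies $I(m)\le\|m\|_2^2$ and $I(m1_{A\cup B})\le I(m1_A)+I(m1_B)$. If $Q$ is a lattice cube of side $r$, then $I(1_Q)\le r^\gamma$.*

*(ii) For $u\ge1$ we have $\Delta(u)\ge\|w\|_2$ and $\Delta(2u)\le C\Delta(u)$.*

### 2.2 NED Conditions

For $U,V\subset\Gamma_N$, let $\rho(U,V)$ be their distance. Let $\langle U\rangle$ be the number of unit cubes $z+[0,1)^d$ that meet $U$.

**Definition 2.** The class $\mathcal Z(\Gamma_N)$ consists of the arrays $Z=(Z_i)_{i\le N}$ with $\mathbb EZ_i=0$ and $|Z_i|\le1$ for which there is an input array $(\epsilon_i)_{i\le N}$ satisfying
$$
\mathbb E\big|Z_i-\mathbb E[Z_i\mid\mathcal F_i(r)]\big|\le e^{-r^\gamma},\qquad
\alpha(U,V)\le(\langle U\rangle+\langle V\rangle)^\tau e^{-\rho(U,V)^\gamma} \tag{2}
$$
for all $i$, $r\ge0$ and $U,V\subset\Gamma_N$. Here $\mathcal F_i(r)=\sigma(\epsilon_j:|s_j-s_i|\le r)$, and $\alpha(U,V)$ is the strong mixing coefficient between the inputs located in $U$ and those located in $V$.

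This is geometric $L^1$-NED, with the unit of length chosen so that the rate constant equals one. If the locations have a fixed minimal spacing, then $\langle U\rangle$ is comparable to $|U|$, and (2) is the condition of Yuan and Spindler (2022) up to constants. Under infill, we measure a set by the volume it occupies, as in Lahiri (2003).

Our upper bounds use (2) only through the next proposition. Another norm, another rate constant or a constant prefactor in (2) therefore changes only their constants.

**Proposition 2.** *Let $Z\in\mathcal Z(\Gamma_N)$. Choose one location $s_{\omega(z)}$ in each occupied unit cube, and put $X_z=b_zZ_{\omega(z)}$ with constants $|b_z|\le1$. Let $U,V$ be disjoint sets of such points $z$, at distance $r$. If $f$ and $g$ are bounded by one and $1$-Lipschitz in each coordinate, then*
$$
|\operatorname{Cov}(f(X_U),g(X_V))|\le C(|U|+|V|)^{\tau+1}e^{-c_1r^\gamma},
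$$
*where $c_1=c_1(\gamma)>0$. In particular, $\operatorname{Var}\langle\theta,X\rangle\le C\|\theta\|_2^2$ for every $\theta$.*

## 3 Two-Sided Inequalities for NED

For bounded sequences with exponential past–future mixing, Merlevède, Peligrad and Rio (2009) proved the bound $\exp\{-ct^2/(N+t\log N\log\log N)\}$. They treated subexponential rates in Merlevède, Peligrad and Rio (2011). On lattice cubes, Valenzuela-Domínguez, Krebs and Franke (2017) obtained $\exp\{-ct^2/(N+tN^{d/(d+1)}\log^dN)\}$. Blanchard, Carpentier and Zadorozhnyi (2023) proved moment and sub-Gaussian bounds on rectangles under a projective condition. These results concern regular index sets. The following theorem holds for every design and comes with a matching lower bound.

**Theorem 1.** *Let $S=\sum_ia_iZ_i$. For every design, every choice of weights and every $u\ge1$, the following hold.*

*(i) Every $Z\in\mathcal Z(\Gamma_N)$ satisfies*
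$$
\mathbb P\big(|S|>C\Delta(u)\big)\le e^{-u}.
$$
*(ii) Some $Z\in\mathcal Z(\Gamma_N)$ satisfies*
$$
\mathbb P\big(S\ge c\Delta(u)\big)\ge e^{-Cu}.
$$
*The field in (ii) is itself $\alpha$-mixing, that is, one can take $\epsilon=Z$.*

**Corollary 1.** *Relation (1) holds, with the supremum taken over $\mathcal Z(\Gamma_N)$. Moreover, for $0<\delta\le c$,*
$$
\inf\Big\{t:\sup_{Z\in\mathcal Z(\Gamma_N)}\mathbb P(|S|>t)\le\delta\Big\}\asymp\Delta(\log(1/\delta)).
$$

Since the weights are arbitrary, this gives the order of the shortest uniformly valid bound on the stochastic error of any linear estimator.

### 3.1 The Approach

For the upper bound, we first remove corridors at every scale. This follows the Cantor construction of Merlevède et al. (2009) and the frames of Blanchard et al. (2023). We average over the position of the corridors, in the spirit of the fractional covers of Janson (2004).

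The main step is to let the observed values choose the blocks. A stopping rule assigns a profile $m$ to each realization. If the sum exceeds $C\Delta(u)$, then $I(m)>u$. We convert an admissible measure below $m^2$ into a linear statistic that is large on this realization and to which an exponential bound applies. These statistics are indexed by subtrees of a fixed forest, so there are few enough for a union bound. This economy of trees is familiar from Cohen, Dahmen, Daubechies and DeVore (2001). Admissibility is a Frostman-type condition for an ultrametric on the support, and so is related to the skeletons of Mendel and Naor (2013).

For the lower bound, we construct a random set as a Poisson union with a *signed* intensity. Such representations appear in Forsström, Gantert and Steif (2024). We choose the signs so that the dependence introduced at one scale cancels exactly at larger distances. The difficulty is to show that the result is a probability measure. For this we use an induction of the kind introduced by Shearer (1985) and Dobrushin (1996), under a condition of Kotecký and Preiss (1986) type.

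## 4 Applications to Particular Designs

### 4.1 Effective Dimension and Infill

Two simple mechanisms produce a deviation: independent fluctuations, and whole cubes moving together. They correspond to
$$
G(u)=\sup\{\langle w,m\rangle:0\le m\le1,\ \|m\|_2^2\le u\},\qquad
H(u)=\sup\Big\{w\Big(\bigcup_lQ_l\Big):\sum_l\operatorname{side}(Q_l)^\gamma\le u\Big\},
$$
where the $Q_l$ are lattice cubes. Note that $G(u)\le\sqrt u\,\|w\|_2$.

**Proposition 3.** *For every weighted design and $u\ge1$,*
$$
\max\{G(u),H(u)\}\le\Delta(u)\le G(2u)+H\big(Cu\log^\gamma(2u)\big).
$$

**Corollary 2.** *Suppose that $w(Q)\le\Lambda r^D$ for all lattice cubes $Q$ of side $r$, where $D>0$ is real. Put*
$$
h(u)=\begin{cases}u,&D<\gamma,\\ u\log^D(2u),&D=\gamma,\\ u^{D/\gamma},&D>\gamma.\end{cases}
$$
*Then $\Delta(u)\le\sqrt{2u}\,\|w\|_2+C\Lambda h(u)$, with $C$ also depending on $D$. Hence every $Z\in\mathcal Z(\Gamma_N)$ satisfies*
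$$
\mathbb P\Big(|S|>C\big(\sqrt u\,\|w\|_2+\Lambda h(u)\big)\Big)\le e^{-u},\qquad u\ge1.
$$
*For the unweighted sum over $\{1,\dots,n\}^d$, with $N=n^d$ and $D=d$,*
$$
\Delta(u)\asymp\min\{N,\ \sqrt{uN}+h(u)\}. \tag{3}
$$

In the setting of Yuan and Spindler (2022), with minimal distance $d_0\le1$, one can take $D=d_2$ and $\Lambda$ of order $d_0^{-d}$. Their inequality needs blocks of side at least of order $u^{1/\gamma}$ to reach probability $e^{-u}$. It therefore has $u^{1+d_2/\gamma}$ in place of $h(u)$.

Corollary 2 also covers fractal designs, which need not lie in boundedly many slabs. Theorem 1 further shows that infill matters only through the weight it carries. For example, $\Delta$ is monotone and subadditive in $w$, so adding $M$ observations within one unit cube turns $\Delta(u)$ into a quantity of order $\Delta(u)+M$. For an unweighted sum this is harmless when $M\le\sqrt N$, however small $d_0$ becomes.

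### 4.2 Designs That Satisfy Hoeffding's Inequality

Take $a_i=1$. Let $\chi^*(\Gamma_N)$ be the least constant such that
$$
\mathbb P\Big(\Big|\sum_{s_i\in\Gamma'}Z_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{\chi^*|\Gamma'|}\Big)
$$
for all $Z\in\mathcal Z(\Gamma_N)$, all nonempty $\Gamma'\subset\Gamma_N$ and all $t>0$.

**Theorem 2.** *For every design,*
$$
\chi^*(\Gamma_N)\asymp\max_{\emptyset\ne A\subset\operatorname{supp}w}\frac{w(A)}{I(1_A)} .
$$

**Corollary 3.** *Let $d=2$, $\gamma=1$ and $N=4^k$ with $k\ge1$. The segment $\{1,\dots,N\}\times\{0\}$ has $\chi^*\asymp\log N$. The Cantor design $\{\sum_{l=0}^{k-1}3\cdot4^le_l:e_l\in\{0,1\}^2\}$ has $\chi^*\asymp1$.*

In both designs, a ball of radius $r\in[1,N]$ around any location contains of order $r$ locations. Thus no dimension defined by such counts can determine the sharp inequality.

## 5 Discussion and Conclusion

For bounded fields with geometric dependence, the design affects worst-case concentration exactly through $\Delta$. Since the extremal fields are $\alpha$-mixing, passing from mixing to NED costs only a constant factor on every design.

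The theorem has limits. It does not treat algebraic dependence or unbounded variables. It describes the worst case under $|Z_i|\le1$ and does not adapt to small variances, which the inequality of Yuan and Spindler (2022) does. The extremal field depends on the design, the weights and $u$, and it need not be stationary. Finally, part (i) also holds for the smaller class with $\tau=0$, but our proof of part (ii) requires $\tau>0$.

## References

Blanchard, G., Carpentier, A., & Zadorozhnyi, O. (2023). Moment inequalities for sums of weakly dependent random fields. arXiv:2306.16403.

Cohen, A., Dahmen, W., Daubechies, I., & DeVore, R. (2001). Tree approximation and optimal encoding. *Applied and Computational Harmonic Analysis, 11*, 192–226.

Dobrushin, R. L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. *American Mathematical Society Translations, Series 2, 177*, 59–81.

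Forsström, M. P., Gantert, N., & Steif, J. E. (2024). Poisson representable processes. arXiv:2401.13412.

Hitczenko, P. (1993). Domination inequality for martingale transforms of a Rademacher sequence. *Israel Journal of Mathematics, 84*, 161–178.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms, 24*, 234–248.

Jenish, N., & Prucha, I. R. (2012). On spatial processes and asymptotic inference under near-epoch dependence. *Journal of Econometrics, 170*, 178–190.

Kotecký, R., & Preiss, D. (1986). Cluster expansion for abstract polymer models. *Communications in Mathematical Physics, 103*, 491–498.

Lahiri, S. N. (2003). Central limit theorems for weighted sums of a spatial process under a class of stochastic and fixed designs. *Sankhyā, 65*, 356–388.

Mendel, M., & Naor, A. (2013). Ultrametric skeletons. *Proceedings of the National Academy of Sciences, 110*, 19256–19262.

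Merlevède, F., Peligrad, M., & Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. *IMS Collections, 5*, 273–292.

Merlevède, F., Peligrad, M., & Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields, 151*, 435–474.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proceedings of the American Mathematical Society, 109*, 517–522.

Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica, 5*, 241–245.

Valenzuela-Domínguez, E., Krebs, J. T. N., & Franke, J. E. (2017). A Bernstein inequality for spatial lattice processes. arXiv:1702.02023.

Xu, X., & Lee, L.-F. (2018). Sieve maximum likelihood estimation of the spatial autoregressive Tobit model. *Journal of Econometrics, 203*, 96–112.

Yuan, Z., & Spindler, M. (2022). Bernstein-type inequalities and nonparametric estimation under near-epoch dependence. arXiv:2208.11433.

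## Appendix A. Proofs for Section 2

**Proof of Proposition 1.** Part (i) follows from the definition. Indeed, a measure dominated by an admissible measure is admissible, and every subset of a cube of side $r$ is $r$-connected. The profile $w/\|w\|_2$ gives $\Delta(u)\ge\|w\|_2$.

Now let $I(m)\le2u$. Tile $\mathbb Z^d$ by cubes $Q$ of side $\lfloor u^{1/\gamma}\rfloor$, so that $I(m1_Q)\le u$. Color them with $C$ colors so that cubes of equal color are at distance at least $(3u)^{1/\gamma}$.

Within one color, $\sum_QI(m1_Q)\le2u$. Otherwise there would be admissible measures $\nu_Q\le m^21_Q$ with total mass in $(2u,3u]$. Their sum would be admissible: for $r\le(3u)^{1/\gamma}$ an $r$-connected set stays in one cube, and for larger $r$ the total mass is at most $r^\gamma$. This contradicts $I(m)\le2u$.

Each color can therefore be split into at most three groups with $\sum_QI(m1_Q)\le u$. By subadditivity, each group contributes at most $\Delta(u)$ to $\langle w,m\rangle$. ∎

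**Proof of Proposition 2.** We may assume $r\ge4$. Replace each $X_z$ by its conditional expectation given $\mathcal F_{\omega(z)}(r/4)$. This changes the covariance by at most $2(|U|+|V|)e^{-(r/4)^\gamma}$.

The two functions now depend on sets of inputs at distance at least $r-1-r/2\ge r/4$. These sets meet at most $|U|r^d$ and $|V|r^d$ unit cubes. The covariance of two variables bounded by one is at most $4\alpha$. So (2) gives the claim with $c_1=4^{-\gamma}/2$. The variance bound follows because the covariances of the $X_z$ are uniformly summable. ∎

## Appendix B. Proofs for Section 3

By changing the signs of some $Z_i$, we assume $a_i\ge0$. We write $\theta_W$ for the restriction of a function $\theta$ to a set $W$.

### B.1 Grids and Auxiliary Lemmas

Let $\mathcal D_0$ be the partition of $\mathbb Z^d$ into points. Obtain $\mathcal D_{i+1}$ by choosing uniformly one of the $2^d$ grids of side $2^{i+1}$ that coarsen $\mathcal D_i$. Members of $\mathcal D_i$ are called *$i$-cubes*, and in this appendix a *cube* is a member of some $\mathcal D_i$.

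Let $g_i$ be the least integer with $2^{g_i}\ge8d(i+1)^2$. Members of $\mathcal D_{i+g_i}$ are called *$i$-boxes*. The number of $i$-cubes in an $i$-box is
$$
n_i=2^{dg_i}\le C(i+1)^{2d}.
$$
For every $i\ge0$, delete the first $2^{i+1}$ layers of every $i$-box in each coordinate direction. The law of the grids is translation invariant. So all points survive with the same probability $p_0\ge1-d\sum_i2^{1-g_i}\ge1/2$.

Fix the grids, and let $F$ be the set of surviving points of $\operatorname{supp}w$. Two $i$-cubes *touch* if their distance is at most one. This defines connected families of $i$-cubes. We use three facts.

- **(F1)** Points in equal or touching $i$-cubes are at distance less than $2^{i+1}$. Points in any other pair of $i$-cubes are at distance greater than $2^i$.
- **(F2)** A connected family of $i$-cubes that all meet $F$ lies in one $i$-box. This follows from (F1) and the deletion rule.
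- **(F3)** Since the grids are nested, $F$ can be ordered so that every cube meets it in an interval. We fix such an order.

Let $E\subset F$. An *$i$-cluster* of $E$ is the part of $E$ lying in one connected component of the family of $i$-cubes that meet $E$. A signed measure $\mu$ carried by $E$ is *$K$-light on $E$* if
$$
\sum_{Q\in\mathcal D_{i-1}}|\mu(Q\cap W)|\le K2^{\gamma i}\quad\text{for all }i\ge1\text{ and all }i\text{-clusters }W\text{ of }E. \tag{4}
$$
In the next two lemmas, $X$ is as in Proposition 2, and $\theta X$ is the signed measure with masses $\theta_zX_z$.

**Lemma 1.** *There are constants $\kappa,C_0>0$ such that, for all $E\subset F$ and all $\theta$ supported in $E$,*
$$
\mathbb E\big[e^{\langle\theta,X\rangle}\,1\{\theta X\text{ is }\kappa\text{-light on }E\}\big]\le e^{C_0\|\theta\|_2^2}.
$$
*If $E$ lies in a $j$-cube, it suffices to require (4) for $i\le j$.*

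**Proof.** Put $\kappa=c_12^{-\gamma}/4$ and $\kappa_i=\kappa2^{\gamma i}$. For a $0$-cluster $W$, let $Y_W=\langle\theta_W,X\rangle$. Since $|W|\le n_0$, Hoeffding's lemma gives $\mathbb Ee^{Y_W}\le\exp(n_0\|\theta_W\|_2^2/2)$.

An $i$-cluster $W$ is a union of at most $2^dn_i$ clusters of level $i-1$. Join them one at a time. When $V$ is joined to the union $U$ of the earlier ones, put
$$
Y_{U\cup V}=\min(Y_U,\kappa_i)+\min(Y_V,\kappa_i).
$$
Stop when $E$ is a single cluster. This happens by level $j$ if $E$ lies in a $j$-cube. On the event in the lemma no truncation is active, so $Y_E=\langle\theta,X\rangle$ there.

As a function of $X_U$, the variable $Y_U$ vanishes at the origin and is $|\theta_z|$-Lipschitz in coordinate $z$. Thus $e^{\min(Y_U,\kappa_i)}-1$ has supremum norm and Lipschitz constants at most $e^{\kappa_i}\|\theta_U\|_1$, and likewise for $V$. The sets $U$ and $V$ are at distance greater than $2^{i-1}$, and $|W|\le n_i2^{di}$. Proposition 2 gives
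$$
\mathbb Ee^{Y_{U\cup V}}\le\mathbb Ee^{Y_U}\,\mathbb Ee^{Y_V}+\varepsilon_i\|\theta_W\|_2^2,\qquad
\varepsilon_i=C(n_i2^{di})^{\tau+2}e^{-2\kappa_i}.
$$
Now $e^x+y\le e^{x+y}$ for $x,y\ge0$. By induction, $\mathbb Ee^{Y_E}\le e^{C_0\|\theta\|_2^2}$ with $C_0=n_0/2+\sum_i2^dn_i\varepsilon_i<\infty$. ∎

**Lemma 2.** *Put $b=4d/\gamma$. Let $u\ge1$, and let $\theta$ be supported in $F$ with $\|\theta\|_2^2\le u$ and $\|\theta\|_\infty\le u^{-b}$. Then $\mathbb P(\langle\theta,X\rangle>(C_0+1)u)\le Ce^{-u}$.*

**Proof.** By Lemma 1, it suffices to bound the probability that $\theta X$ is not $\kappa$-light on $F$. Let $i$ be the first level at which (4) fails. By (F2), some $(i-1)$-cube $Q$ satisfies
$$
|\langle\theta_Q,X\rangle|>\kappa2^{\gamma i}/(2^dn_i)\ge c2^{\gamma i/2},
$$
while $\theta_QX$ satisfies (4) on $F\cap Q$ up to level $i-1$. For fixed $Q$, Lemma 1 applied to $\pm\theta_Q$ bounds the probability of this by $2\exp(C_0u-c2^{\gamma i/2})$.

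The event is possible only if $\|\theta_Q\|_1\ge c$. This forces $2^{di}\ge cu^b$, and hence $2^{\gamma i/2}\ge cu^2$. It also forces $\|\theta_Q\|_2^2\ge c2^{-di}$, which holds for at most $Cu2^{di}$ cubes. The total probability is therefore at most
$$
\sum_{i:\ 2^{\gamma i/2}\ge cu^2}Cu2^{di}\exp(C_0u-c2^{\gamma i/2})\le Ce^{-u}.\qquad∎
$$

The next lemma is deterministic and is used in both halves of Theorem 1.

**Lemma 3 (Trimming).** *Let $T$ be a finite family of nonempty sets $J\subset F$ with costs $k_J>0$. Write $k(T)=\sum_Jk_J$ and $k(Q)=\sum_{J\subset Q}k_J$. Let $\mu_J$ be a signed measure carried by $J$. Suppose that for all $i\ge0$:*

- ***(T1)*** *every connected family $\mathcal Q$ of $i$-cubes with $k(Q)>0$ satisfies $\sum_{Q\in\mathcal Q}k(Q)\le K2^{\gamma i}$;*
- ***(T2)*** *every $i$-cube $Q$ satisfies $|\mu_J(Q)|\le k_J$ for all $J$, and $\sum_{J\not\subset Q}|\mu_J(Q)|\le K2^{\gamma i/2}$.*

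*Then there are sets $J'\subset J$, not depending on the measures $\mu_J$, such that $\mu=\sum_J\mu_J|_{J'}$ is $K'$-light on $\bigcup_JJ'$ and*
$$
\mu(F)\ge\sum_J\mu_J(J)-k(T)/4 .
$$
*Here $K'\ge1$ depends only on $K$, $d$ and $\gamma$.*

**Proof.** Choose $i_0$ with $K\sum_{i\ge i_0}n_i2^{-\gamma i/2}\le1/4$. Call an $i$-cube *crowded* if $i\ge i_0$ and its $i$-box $Q^*$ has $k(Q^*)>2^{\gamma i}$. Obtain $J'$ by removing from $J$ every crowded cube that does not contain $J$.

There are at most $n_ik(T)2^{-\gamma i}$ crowded $i$-cubes. For each $J$, the maximal removed cubes are disjoint. By (T2), the total mass therefore changes by at most
$$
\sum_{i\ge i_0}n_ik(T)2^{-\gamma i}\cdot K2^{\gamma i/2}\le k(T)/4.
$$

Now let $R$ be a $j$-cube. For each $J$, either $J'\cap R=\emptyset$, or all removed cubes meeting $R$ lie strictly inside $R$. For $i<j$, the cube $R$ contains at most $n_i(1+k(R)2^{-\gamma i})$ crowded $i$-cubes. Also $\sum_J|\mu_J(R)|\le k(R)+K2^{\gamma j/2}$. The same count gives
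$$
|\mu(R)|\le\tfrac54k(R)+CKn_j2^{\gamma j/2}.
$$

Let $W$ be an $i$-cluster of $\bigcup J'$. Let $\mathcal Q$ be its family of $i$-cubes, and let $Q^*$ be the $i$-box containing them. By the last display, the left side of (4) is at most
$$
\tfrac54\sum_{Q\in\mathcal Q}k(Q)+CKn_i^22^{\gamma i/2}.
$$
The second term is at most $CK2^{\gamma i}$. For the sum there are three cases.

- If $i<i_0$, apply (T1) to each cube separately. The sum is at most $n_{i_0}K2^{\gamma i}$.
- If $k(Q^*)\le2^{\gamma i}$, the sum is at most $2^{\gamma i}$.
- Otherwise each $Q\in\mathcal Q$ is crowded and meets some $J'$, so it contains that $J$. Then (T1) applies to $\mathcal Q$. ∎

**Lemma 4 (Positivity).** *Let $x_v$, $v\in\mathcal V$, be finitely many commuting variables with $x_v^2=x_v$, and let $0<q_v\le1$. Consider a finite list of nonempty sets $e\subset\mathcal V$, with numbers $\lambda_e\ge0$ and monomials $x_e=\prod_{v\in e}x_v$. Suppose that*
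$$
\sum_{e\ni v}\lambda_e\prod_{v'\in e}\frac8{q_{v'}}\le\frac13\quad\text{for every }v .
$$
*Then all coefficients of $\prod_v(1+q_vx_v)\prod_e(1-\lambda_ex_e)$ are nonnegative.*

**Proof.** For $U\subset\mathcal V$, the coefficient of $x_U$ is $\Xi(U)\prod_{v\in U}q_v$, where
$$
\Xi(U)=\sum_{\mathcal G:\ \bigcup\mathcal G\subset U}\varphi(\mathcal G),\qquad
\varphi(\mathcal G)=\prod_{e\in\mathcal G}(-\lambda_e)\prod_{v\in\bigcup\mathcal G}(1+1/q_v),
$$
and $\mathcal G$ runs over sublists. Call $\mathcal G$ connected if its intersection graph is connected. Put $\bar\lambda_e=\lambda_e\prod_{v\in e}(4/q_v)$.

Let $f_n(v)$ be one plus the sum of $\prod_{e\in\mathcal G}\bar\lambda_e$ over connected $\mathcal G$ that cover $v$ and have at most $n$ members. Remove from such a $\mathcal G$ the members containing $v$. Each remaining component covers a vertex of a removed member, and different components cover different vertices. Hence, by induction from $f_0=1$,
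$$
f_n(v)\le\prod_{e\ni v}\Big(1+\bar\lambda_e\prod_{v'\in e}f_{n-1}(v')\Big)\le\exp\Big(\sum_{e\ni v}2^{|e|}\bar\lambda_e\Big)\le\exp(1/3)<\tfrac32 .
$$

We have $\Xi(\emptyset)=1$. We show by induction on $|U|$ that $\Xi(U)\ge\Xi(U\setminus\{v\})/2>0$ for $v\in U$. Separating the component that covers $v$ gives
$$
\Xi(U)=\Xi(U\setminus\{v\})+\sum_{\mathcal G\text{ connected},\ v\in\bigcup\mathcal G\subset U}\varphi(\mathcal G)\,\Xi\big(U\setminus{\textstyle\bigcup}\mathcal G\big).
$$
By the induction hypothesis, $0<\Xi(U\setminus\bigcup\mathcal G)\le2^{|\bigcup\mathcal G|}\Xi(U\setminus\{v\})$. Also $2^{|\bigcup\mathcal G|}|\varphi(\mathcal G)|\le\prod_{e\in\mathcal G}\bar\lambda_e$. So the sum has absolute value at most $\Xi(U\setminus\{v\})/2$. ∎

### B.2 Proof of Theorem 1(i)

By Proposition 1(ii) and symmetry, it suffices to prove $\mathbb P(S>C\Delta(u))\le Ce^{-cu}$ for $u$ larger than a constant.

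**Step 1 (Reduction).** Put $\tilde w_z=\sum_y(1+|y|)^{-d-1}w_{z-y}$. Let $v_z$ be the least number of the form $2^l$, $l\in\mathbb Z$, with $v_z\ge\tilde w_z$. Then $v\ge w$.

Since $\tilde w_z\le(1+|z-z'|)^{d+1}\tilde w_{z'}$, the function $v$ takes at most $C(i+1)$ values on any $i$-cube. By translation invariance of $I$, there is $\bar\Delta=C\Delta(u)$ such that
$$
I(m)\le u\quad\Longrightarrow\quad\langle v,m\rangle\le\bar\Delta . \tag{5}
$$
In particular, $\|v_F\|_2\le\bar\Delta$.

Choose the grids at random. For each $z\in\operatorname{supp}w$, choose $\omega(z)$ among the observations in its unit cube, with probabilities $a_i/w_z$. These choices are independent of each other and of $Z$. Put
$$
X_z=(w_z/v_z)Z_{\omega(z)},\qquad S'=\langle v_F,X\rangle .
$$
The average of $S'$ over the auxiliary choices is $p_0S$. We shall prove, for each fixed choice, that
$$
\mathbb P(S'>C_1\bar\Delta)\le Ce^{-cu}. \tag{6}
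$$
This suffices. Indeed, $\|S'\|_2\le C\bar\Delta$ by Proposition 2, so (6) gives $\mathbb E(S'-C_1\bar\Delta)_+\le C\bar\Delta e^{-cu/2}$. By Jensen's inequality the same bound holds for $p_0S$, and Markov's inequality finishes the proof.

**Step 2 (Small weights).** Write $v_F=v'+v''$, where $v'$ contains the entries not exceeding $\bar\Delta u^{-b-1}$. Then $\sqrt u\,\|v'\|_2\le\bar\Delta$. Otherwise $m=\sqrt u\,v'/\|v'\|_2\le uv'/\bar\Delta\le1$ would be a profile contradicting (5). Lemma 2 with $\theta=uv'/\bar\Delta$ now gives
$$
\mathbb P\big(\langle v',X\rangle>(C_0+1)\bar\Delta\big)\le Ce^{-u}.
$$

**Step 3 (A profile determined by the data).** The support of $v''$ has at most $u^{2b+2}$ points. Split it into *classes* on which $v$ is constant. There are at most $C\log u$ classes.

Order each class by (F3), and cut it into intervals whose cardinalities are distinct powers of two. These intervals are the *roots*, and there are at most $C\log^2u$ of them. Repeated bisection of the roots produces a binary forest, whose members we call *nodes*. The forest does not depend on $X$. Put
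$$
\beta=\frac1{8b+8},\qquad k_J=|J|^{2\beta}.
$$
Then $k_J\le\sqrt u$ for every node $J$, and $4\beta d<\gamma/8$.

Let $M\ge2$ be a constant to be chosen in Step 6. No constant in Steps 4 and 5 depends on it. Call a node *hot* if
$$
|J|\ge M\quad\text{and}\quad\Big|\sum_{z\in J}X_z\Big|\ge|J|^{1/2+\beta}.
$$
Descend from the roots and stop at the first nodes that are not hot. These *leaves* partition $\operatorname{supp}v''$. Define $m=|J|^{\beta-1/2}$ on each leaf $J$, and $m=0$ elsewhere.

On every leaf, $\sum_Jm_z^2=k_J$ and $|\sum_JX_z|\le\sqrt M\sum_Jm_z$. Hence $\langle v'',X\rangle\le\sqrt M\langle v,m\rangle$.

Suppose from now on that $\langle v'',X\rangle>\sqrt M\bar\Delta$. By (5), there is an admissible $\nu\le m^2$ of mass greater than $u$.

**Step 4 (Selection of a subforest).** Give each root $J$ the measure $\nu_J^{\rm in}=\nu|_J$, and proceed downward. A hot node that receives mass at least $k_J$ is *selected*. It keeps a submeasure of mass $k_J$ and passes the remainder to its two children by restriction. Any other node passes nothing on.

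Let $T$ be the set of selected nodes. It contains all ancestors of its members. A node that is reached but not selected receives mass at most $k_J$; for a leaf this follows from $\nu\le m^2$. Such a node is a root or a child of a selected node. Therefore
$$
u<3k(T)+C\sqrt u\log^2u ,
$$
and so $k(T)\ge u/4$ for large $u$.

The retained submeasures sum to at most $\nu$, so $k(Q)\le\nu(Q)$ for every cube. Consider a connected family of $i$-cubes with $k(Q)>0$. By (F1), the part of $\operatorname{supp}\nu$ in its union is $2^{i+1}$-connected. Admissibility gives (T1) with $K=2^\gamma$.

**Step 5 (A large linear statistic).** For $J\in T$, choose a subinterval $J^\circ\subset J$ maximizing $|\sum_{J^\circ}X_z|$. Let $y_J$ be this maximum rounded up to an integer, so that $|J|^{1/2+\beta}\le y_J\le|J|$. Put $t_J=\pm k_J/y_J$, with the sign of the sum, and let $\mu_J=t_JX1_{J^\circ}$. Then $\mu_J(J)\ge k_J/2$.

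An $i$-cube $Q$ meets $J^\circ$ in a subinterval, so
$$
|\mu_J(Q)|\le\min\{|J|^{2\beta},\ 2^{di}|J|^{\beta-1/2}\}.
$$
For each class and each cardinality, at most two nodes meet $Q$ without lying in it. At most $C(i+1)$ classes meet $Q$. Sum over the dyadic cardinalities, using the first bound up to $4^{di}$ and the second beyond. This gives
$$
\sum_{J\not\subset Q}|\mu_J(Q)|\le C(i+1)2^{4\beta di}\le C2^{\gamma i/2}.
$$
Thus (T2) holds.

Take the sets $J'$ from Lemma 3, and put $E=\bigcup_{J\in T}J'$ and $\theta=\sum_{J\in T}t_J1_{J^\circ\cap J'}$. Then
$$
\theta X\text{ is }K'\text{-light on }E,\qquad\langle\theta,X\rangle\ge k(T)/4 . \tag{7}
$$
The nodes containing a given point have distinct dyadic cardinalities, and $|t_J|\le|J|^{\beta-1/2}$. Hence $\theta_z^2\le C\sum_{J\in T,\,J\ni z}|J|^{2\beta-1}$, and so $\|\theta\|_2^2\le Ck(T)$.

**Step 6 (Union bound).** The pair $(E,\theta)$ is determined by $T$ and the marks $(J^\circ,t_J)$. Each node has at most $2|J|^3$ possible marks. Fix $T$ and its marks, and apply Lemma 1 to $\eta\theta$ for a sufficiently small constant $\eta>0$. It shows that (7) has probability at most $e^{-\eta k(T)/8}$.

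Now choose $M$ so that $2n^3\exp(-\eta n^{2\beta}/16)\le1/4$ for all $n\ge M$. Selected nodes have $|J|\ge M$, and $k(T)\ge u/4$. Therefore
$$
\mathbb P\big(\langle v'',X\rangle>\sqrt M\bar\Delta\big)\le e^{-\eta u/64}\sum_T4^{-|T|},
$$
where $T$ runs over the subsets of the forest that are closed under taking ancestors.

For a single binary tree this sum is at most $2$, by induction on the depth and the identity $1+2^2/4=2$. For the forest it is at most $2^{C\log^2u}$. Together with Step 2, this proves (6). ∎

### B.3 Proof of Theorem 1(ii)

Put $\ell_j=\lceil2^{\gamma j}\rceil$ and $\delta_j=1/(j^2n_j)$ for $j\ge1$. Fix a constant $j_1\ge1$ such that
$$
\delta_{j+1}\ell_j\ge5\ \text{ for }j\ge j_1,\qquad\sum_{j\ge j_1}4^{n_j}e^{-\delta_j\ell_j/2}\le\frac1{32}. \tag{8}
$$
This is possible because $n_j$ grows polynomially and $\ell_j$ exponentially.

**Step 1 (Atoms).** Choose a profile $m$ with $I(m)\le u$ and $\langle w,m\rangle\ge\Delta(u)/2$. Since $p_0\ge1/2$, we can fix grids with $\langle w_F,m\rangle\ge\Delta(u)/4$.

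Cut the ordered set $F$ into intervals $A$, called *atoms*, with $1\le k_A:=\|m_A\|_2^2\le3$. If $\|m_F\|_2<1$, take $F$ as the only atom. Let $\mathcal A$ be the set of atoms. By the Cauchy–Schwarz inequality,
$$
\sum_{A\in\mathcal A}\|w_A\|_2\ge\Delta(u)/(4\sqrt3). \tag{9}
$$

Call $T\subset\mathcal A$ *$j$-sparse* if the following holds for $j_1\le i\le j$: in any connected family of $i$-cubes that each contain an atom of $T$, the cubes contain at most $\ell_i$ atoms of $T$ in total. Subsets of $j$-sparse sets are $j$-sparse. For $B\subset\mathcal A$, let $L_j(B)$ be the largest cardinality of a $j$-sparse subset of $B$. Thus $L_{j_1-1}(B)=|B|$.

Take $j_2\ge j_1$ with $\ell_{j_2}\ge|\mathcal A|$. We claim that
$$
L_{j_2}(\mathcal A)\le Cu . \tag{10}
$$
This is trivial if there is only one atom. Otherwise let $T$ be $j_2$-sparse, and apply Lemma 3 with $\mu_A=m^21_A$. Condition (T1) holds by sparsity for $j_1\le i\le j_2$, by the choice of $j_2$ for $i>j_2$, and by (F2) for $i<j_1$. Condition (T2) holds because at most two atoms meet a cube without lying in it.

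We obtain a $K'$-light measure $0\le\mu\le m^2$ of mass at least $3|T|/4$. An $r$-connected subset of its support lies in one $i$-cluster, where $i\ge1$ is the least integer with $2^i\ge r$. Hence $\mu/(2^\gamma K')$ is admissible, and (10) follows from $I(m)\le u$.

**Step 2 (Polymers).** A *$j$-cell* is the set of all atoms contained in a given $j$-cube, provided this set is nonempty. For $j\ge j_1$, a *polymer of level $j$* is a union $B$ of $j$-cells whose cubes form a connected family and which satisfies $L_j(B)\ge\ell_j$. Its *cost* is $L(B)=L_j(B)$. Polymers of different levels are regarded as different objects.

By (F2), a polymer of level $j$ has at most $n_j$ cells, and an atom belongs to at most $2^{n_j}$ such polymers. A *piece* is a polymer or a single atom. A single atom has cost one.

*Decomposition.* Let $B$ be a union of $j$-cells, possibly together with atoms lying in no $j$-cell. Then $B$ is a disjoint union of single atoms and polymers of level at most $j$, with total cost $L_j(B)$.

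We prove this by induction on $j$. The case $j=j_1-1$ is clear. For $j\ge j_1$, atoms lying in no $j$-cell are not constrained by sparsity, so they become single pieces. Each constraint involves only one connected component $B'$ of the cells of $B$, so $L_j$ is additive over these components.

If $L_j(B')\ge\ell_j$, then $B'$ is a polymer. Otherwise $L_j(B')=L_{j-1}(B')$, because every $(j-1)$-sparse set with at most $\ell_j$ members is $j$-sparse. The set $B'$ is a union of $(j-1)$-cells and atoms lying in no $(j-1)$-cell, so the induction hypothesis applies to it.

**Step 3 (A signed law).** Let $\Omega_A$ be the set of $\zeta\in\{-1,1\}^A$ with $\langle w_A,\zeta\rangle\ge\|w_A\|_2/2$, and let $p_A$ be its uniform probability. The Paley–Zygmund inequality and symmetry give $3/32\le p_A\le1/2$. Put $\lambda_A=-\log(1-p_A)$ and $q_A=1/32$, so that $\lambda_A\ge2q_A$.

Let $\tau_0=\min(\tau,1)$ and $K_0=6+4^\gamma/\tau_0$. For a polymer $B$ of level $j$ with $n$ cells, put
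$$
K_B=K_0+\sum_{j_1\le i<j}n_i\delta_i+n\delta_j\in[K_0,K_0+2],\qquad q_B=e^{-K_BL(B)} .
$$

Signed measures on the subsets of $\mathcal A$ form a commutative algebra under union convolution. If $O_B$ is the point mass at $B$, then $O_BO_{B'}=O_{B\cup B'}$ and $O_\emptyset=1$. The total mass is multiplicative, and the total variation norm is submultiplicative. For real $\lambda$,
$$
\exp\{\lambda(O_B-1)\}=e^{-\lambda}\{1+(e^\lambda-1)O_B\}. \tag{11}
$$
For $\lambda\ge0$, this is the law of a random set that equals $B$ with probability $1-e^{-\lambda}$ and is empty otherwise. Writing $O_A$ for $O_{\{A\}}$, define
$$
\sigma_B=\prod_{R\text{ cell of }B}(O_R-1),\qquad
\Pi=\exp\Big\{\sum_{A\in\mathcal A}\lambda_A(O_A-1)+2\sum_{B\text{ polymer}}q_B\sigma_B\Big\}.
$$
Let $\Pi_j$ be defined in the same way, using only polymers of level at most $j$. All these signed measures have total mass one.

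**Step 4 (Positivity).** Expanding the product gives $\sigma_B=\sum_{B'}\pm(O_{B'}-1)$. Here $B'$ runs over the nonempty unions of cells of $B$, and the sign is negative when $B'$ omits an odd number of cells. Call such a pair $(B,B')$ *negative*. Let $e=e(B,B')$ be the set of pieces in the decomposition of $B'$ from Step 2.

Suppose that $B$ has level $j$. The pieces in $e$ have total cost $L_j(B')\le L(B)$. A polymer $v\in e$ has level $i<j$, or has level $i=j$ and fewer cells than $B$. In both cases
$$
K_B-\delta_j/2\ge K_v+\delta_{i+1}/2.
$$
By (8), it follows that $\exp\{-(K_B-\delta_j/2)L(v)\}\le q_v/8$. The same bound holds for single atoms, since $e^{-6}<1/256$. As $L(B)\ge\ell_j$, we conclude that
$$
q_B\le e^{-\delta_j\ell_j/2}\prod_{v\in e}(q_v/8). \tag{12}
$$

A given piece belongs to $e(B,B')$ for at most $4^{n_j}$ negative pairs of level $j$. By (8) and (12), Lemma 4 applies with vertex weights $e^{q_v}-1\in[q_v,1]$ and with $\lambda_e=1-\exp(-2q_B)\le2q_B$. Substitute $O_v$ for $x_v$ and use (11). This shows that
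$$
\exp\Big\{\sum_{v\text{ piece}}q_v(O_v-1)-2\sum_{(B,B')\text{ negative}}q_B(O_{B'}-1)\Big\}
$$
is a probability measure.

The exponent of $\Pi$ is the sum of this exponent, a second copy of $\sum_vq_v(O_v-1)$, and a nonnegative combination of terms $O_{B''}-1$. Hence
$$
\Pi=\Pi'\prod_{v\text{ piece}}\exp\{q_v(O_v-1)\}
$$
for a probability measure $\Pi'$. So $\Pi$ is a probability measure, and the same argument applies to every $\Pi_j$.

Let $\xi$ have law $\Pi$. By the last display, $\xi$ can be realized so that it contains each piece $v$ on an event of probability $1-e^{-q_v}\ge q_v/2$, with these events independent. Decompose $\mathcal A$ by Step 2 at level $j_2$ and use (10). This gives
$$
\mathbb P(\xi=\mathcal A)\ge\exp\{-(K_0+3)L_{j_2}(\mathcal A)\}\ge e^{-Cu}. \tag{13}
$$

**Step 5 (The field).** Given $\xi$, draw the vectors $\zeta_A$ independently. Take $\zeta_A$ uniform on $\Omega_A$ if $A\in\xi$, and uniform on its complement otherwise. Put
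$$
Z_i=(\zeta_z-\mathbb E\zeta_z)/2\quad\text{if }s_i\in z+[0,1)^d\text{ with }z\in F,
$$
and $Z_i=0$ at all other locations. Then $\mathbb EZ_i=0$ and $|Z_i|\le1$.

Taking the marginal on $\mathcal A'\subset\mathcal A$ is the algebra homomorphism $O_B\mapsto O_{B\cap\mathcal A'}$. Consequently,
$$
\text{the marginal of }\sigma_B\text{ on }\mathcal A'\text{ vanishes unless every cell of }B\text{ meets }\mathcal A'. \tag{14}
$$
The marginal on one atom $A$ is thus affected only by polymers with one cell, and by at most one of these at each level. So $\zeta_A$ is a mixture of the uniform laws on $\{-1,1\}^A$ and on $\Omega_A$. The second component has weight at most $2\sum_{j\ge j_1}e^{-K_0\ell_j}\le1/16$. Hence
$$
\mathbb E\langle w_A,\zeta\rangle\le\frac{\|w_A\|_2}{16\sqrt{p_A}}\le\frac{\|w_A\|_2}4 .
$$
On $\{\xi=\mathcal A\}$ we therefore have $S\ge\frac18\sum_A\|w_A\|_2$. With (9) and (13), this is the required lower bound.

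**Step 6 (Mixing).** It remains to check (2) with $\epsilon=Z$. The NED error is zero. Consider two sets of locations at distance $\rho$. If they share a unit cube, then $\rho<1$, and (2) holds because $\alpha\le1/4<e^{-1}$.

Otherwise let $U,V\subset F$ be the disjoint sets of points of $F$ whose unit cubes they meet. We may assume that both are nonempty. Their distance $r\ge1$ satisfies $\rho<2r$. Let $j\ge-1$ be the largest integer with $2^{j+1}\le r$, and let $\mathcal A'$ be the set of atoms meeting $U\cup V$.

First generate the signs from $\Pi_j$. Suppose that a polymer of level at most $j$ contributes to the marginal on $\mathcal A'$. By (14), all its cubes meet $U\cup V$. By (F1) and connectedness, either none of them meets $U$ or none of them meets $V$.

The marginal of $\Pi_j$ on $\mathcal A'$ therefore factorizes over the atoms meeting only $U$, the atoms meeting only $V$, and the individual atoms meeting both. An atom of the last kind belongs to $\xi$ with probability exactly $p_A$, so its signs are independent and uniform. Thus $\zeta_U$ and $\zeta_V$ are independent under $\Pi_j$.

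The polymers of level $i>j$ have $\ell_i\ge(\rho/4)^\gamma$. Put $x=(|U|+|V|)e^{-\rho^\gamma/\tau_0}$. Since $|\mathcal A'|\le|U|+|V|$, (8) and (14) show that their contribution to the exponent of the marginal has norm at most
$$
2(|U|+|V|)\sum_{i>j,\ i\ge j_1}4^{n_i}e^{-K_0\ell_i}\le x/16 .
$$
As $\Pi_j$ is a probability measure, the marginals of $\Pi$ and $\Pi_j$ differ in norm by at most $e^{x/16}-1$. The same then holds for the two laws of $(\zeta_U,\zeta_V)$.

If $x\le1$, it follows that $\alpha\le3(e^{x/16}-1)\le x$. In all cases,
$$
\alpha\le\min(1,x)\le x^{\tau_0}\le(|U|+|V|)^\tau e^{-\rho^\gamma}.
$$
This implies (2). ∎

### B.4 Proof of Corollary 1

Proposition 1(ii) gives $\Delta(\lambda p)\le C\lambda^C\Delta(p)$ for $\lambda\ge1$. Apply Theorem 1(i) with $u=kp$ for $k=1,2,\dots$. Then
$$
\mathbb E|S|^p\le(C\Delta(p))^p\sum_{k\ge0}\big((k+1)^Ce^{-k}\big)^p\le(C'\Delta(p))^p .
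$$
Theorem 1(ii) with $u=p$ gives a field with $\|S\|_p\ge ce^{-C}\Delta(p)$.

For the quantiles, use part (i) with $u=\log(1/\delta)$, and part (ii) with $u$ equal to a small constant multiple of $\log(1/\delta)$. Proposition 1(ii) shows that the two values of $\Delta$ are comparable. ∎

## Appendix C. Proofs for Section 4

**Lemma 5.** *Let $u\ge1$ and $I(m)\le u$. Let $n$ be the least integer with $2^{\gamma n}\ge4u$. Let $R_0,\dots,R_n$ be positive integers with $\sum_i2^i/R_i\le1/(4d)$. Then there are lattice cubes $Q_l$ of sides $3R_{i_l}$ such that*
$$
\sum_l2^{\gamma i_l}\le2u,\qquad\langle w,m\rangle\le G(2u)+w\Big(\bigcup_lQ_l\Big).
$$

**Proof.** Choose $0\le\nu\le m^2$ of largest mass subject to two constraints: $\nu(\mathbb Z^d)\le4u$, and $\nu(Q)\le2^{\gamma i}$ for all lattice cubes $Q$ of side $R_i$ and all $i\le n$.

For each $i\le n$, take a uniformly shifted grid of side $R_i$, and delete the first $2^{i+1}$ layers of its cubes in each direction. Every point survives with probability at least $1/2$.

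The restriction of $\nu$ to the survivors is admissible. If $2^i\le r<2^{i+1}$ with $i\le n$, an $r$-connected set of survivors lies in one cube of side $R_i$. For larger $r$, the total mass is at most $r^\gamma$. Averaging over the shifts gives $\nu(\mathbb Z^d)\le2u$.

By maximality, every $z$ with $\nu_z<m_z^2$ lies in a cube whose constraint is an equality. The Vitali covering lemma gives a disjoint family of such cubes whose triples cover all these points. Let $Q_l$ be the triples. Disjointness gives $\sum_l2^{\gamma i_l}\le2u$. Outside their union $m=\sqrt\nu$, and $\langle w,\sqrt\nu\rangle\le G(2u)$. ∎

**Lemma 6.** *If $\gamma=d$ and $Q$ is a lattice cube of side $r$, then $I(1_Q)\le(2r)^d/\log^d(r+1)$.*

**Proof.** Let $\nu\le1_Q$ be admissible, and put $\eta_k=1+1/2+\dots+1/k$. We claim that every maximal $k$-connected subset $W$ of $\operatorname{supp}\nu$ satisfies
$$
\operatorname{vol}(W+[0,k]^d)\ge\nu(W)\eta_k^d .
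$$
For $k=1$, the set $W$ is a point of mass at most one, so the claim holds.

A maximal $(k+1)$-connected set $W$ is a union of maximal $k$-connected sets. Their enlargements by $[0,k]^d$ overlap only in null sets, so the displayed bound holds for $W$ as well. The Brunn–Minkowski inequality and $\nu(W)\le(k+1)^d$ give
$$
\operatorname{vol}(W+[0,k+1]^d)^{1/d}\ge\nu(W)^{1/d}\eta_k+1\ge\nu(W)^{1/d}\eta_{k+1}.
$$
This proves the claim. For $k=r$, the whole support is connected, the volume is at most $(2r)^d$, and $\eta_r\ge\log(r+1)$. ∎

**Proof of Proposition 3.** The lower bound follows from Proposition 1(i). For the upper bound, apply Lemma 5 with $R_i=4d(n+1)2^i$. ∎

**Proof of Corollary 2.** In Lemma 5, put $\Sigma=\sum_{i=0}^n2^{i(1-\gamma/D)}$ and $R_i=\lceil4d\Sigma\,2^{i\gamma/D}\rceil$. Then
$$
w\Big(\bigcup_lQ_l\Big)\le C\Lambda\Sigma^Du\le C\Lambda h(u).
$$
This bounds $\Delta$, and Theorem 1(i) gives the tail inequality. The upper bound in (3) follows because $\Delta(u)\le N$.

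For the lower bound in (3), note that $G(u)=\min\{N,\sqrt{uN}\}\ge\min\{N,u\}$. This settles the case $d<\gamma$. If $d>\gamma$, a single subcube gives $H(u)\ge c\min\{N,u^{d/\gamma}\}$.

If $d=\gamma$, put $r=\max\{1,\lfloor u^{1/d}\log(2u)/(4d)\rfloor\}$. A cube of side $r$ has capacity at most $u$. This follows from Proposition 1(i) when $r^d\le u$, and from Lemma 6 otherwise. Hence $\Delta(u)\ge\min\{N,r^d\}\ge c\min\{N,h(u)\}$. ∎

**Proof of Theorem 2.** Let $\chi$ denote the maximum in the theorem. Let $w'\le w$ be the unit-cube counts of $\Gamma'$. If $I(m)\le u$, then $t^2I(1_{\{m>t\}})\le u$ for $0<t<1$. Consequently,
$$
\langle w',m\rangle=\int_0^1w'(\{m>t\})\,dt\le\int_0^\infty\min\{|\Gamma'|,\chi u/t^2\}\,dt=2\sqrt{\chi u|\Gamma'|}.
$$
Theorem 1(i), with weights $1_{\Gamma'}$, now gives $\chi^*\le C\chi$.

Conversely, let $A$ attain the maximum, and let $\Gamma'$ consist of the locations in the corresponding unit cubes. Put $u=I(1_A)\ge1$. For the weights $1_{\Gamma'}$ we have $\Delta(u)=|\Gamma'|=\chi u$. Theorem 1(ii) yields $e^{-Cu}\le2\exp(-c\chi u/\chi^*)$, and hence $\chi^*\ge c\chi$. ∎

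**Proof of Corollary 3.** Capacity does not depend on the ambient dimension. So Lemma 6 in dimension one gives $\chi\ge c\log N$ for the segment. For any subset $A$ of the segment, apply Corollary 2 with $w=1_A$, $D=\Lambda=1$ and $u=I(1_A)\le N$. It gives
$$
|A|\le\sqrt{2u|A|}+Cu\log(2u),
$$
and therefore $\chi\le C\log N$.

For each $l\le k$, the Cantor design consists of blocks of $4^l$ points at mutual distance greater than $4^l$. An $r$-connected subset therefore has at most $4r$ points. So $\frac141_A$ is admissible for every subset $A$, which gives $1\le\chi\le4$. Theorem 2 completes the proof. ∎
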